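# Online Fair Division with Known Job Types

Claude

*Autonomous unpublished manuscript*

## Abstract

In online fair division under eligibility constraints, each arriving job must be given irrevocably to one of its eligible machines. For identical valuations and $m$ machines, Biburger, Megow, and Shahkarami showed that the optimal deterministic factor for proportionality up to one job (Prop1) is $\Theta(\sqrt m)$ for chores and $\Theta(\log m)$ for goods. We ask how much of this price remains if the possible eligibility sets, or *job types*, are listed in advance, while the jobs themselves stay adversarial.

Suppose that each machine belongs to at most $\Delta$ listed types. We give deterministic algorithms that maintain $O(\log\Delta)$-Prop1 for chores and for goods of arbitrary sizes, regardless of the numbers of machines and jobs. For goods, the optimal factor is $\Theta(\log\min\{m,\Delta\})$. For chores, it is $\Theta(\min\{\sqrt m,\log\Delta/\log\log\Delta\})$ if the jobs have unit size or $m\le 2^{\Delta^{1/\log\log\Delta}}$. Otherwise our chore bounds differ by a factor $O(\log\log\Delta)$.

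In particular, for $\Delta=m^{\Theta(1)}$, the price for chores falls to $\Theta(\log m/\log\log m)$, while the price for goods stays $\Theta(\log m)$. The chore–goods separation thus changes direction. We do not claim polynomial running time.

## 1 Introduction

When work is shared among parties with different capabilities, each should answer only for the work it could have done. Biburger, Megow, and Shahkarami [BMS26] study this principle online. Every job has a size and a set of eligible machines, and a machine's proportional share is its load when each job is divided evenly over its eligibility set. Offline, all shares can be respected up to one job. Online, a deterministic algorithm must relax them by a factor $\Theta(\sqrt m)$ for chores and $\Theta(\log m)$ for goods.

Their lower bound for chores uses only two eligibility sets. The second is invented on the spot, and consists of the machines that the algorithm has just used. In many applications, eligibility sets cannot be invented in this way. A hospital knows which employees are certified for each procedure, and a cluster knows which machines meet each hardware requirement. What they cannot foresee is the demand.

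This suggests a question: *is the price of eligibility caused by not knowing the jobs, or by not knowing which eligibility sets are possible?*

To separate the two, we give the algorithm a *catalogue* of possible eligibility sets, called types. An adaptive adversary still chooses the type and size of every job, and when to stop. It may use a type many times or never. We measure a catalogue by its *degree*, the largest number of types containing one machine. Degree $2^{m-1}$ permits all sets and recovers the model of [BMS26].

### 1.1 Our Results

Throughout, valuations are identical and algorithms are deterministic. Optimal factors refer to the worst catalogue of degree at most $\Delta$ on $m$ machines. All guarantees hold after every arrival.

**Proportionality for chores.** Our main result replaces the polynomial dependence on $m$ by a logarithmic dependence on $\Delta$.

**Theorem** (informal; see Section 3). *For chores of arbitrary sizes, one can maintain $\alpha$-Prop1 with*
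$$\alpha=O\Big(\frac{\log\Delta}{\log\log\Delta}+\min\{\log\Delta,\ \log\log m\}\Big).$$
*For unit sizes, the second term can be dropped. A factor $\Omega(\min\{\sqrt m,\log\Delta/\log\log\Delta\})$ is necessary even for unit sizes.*

For example, a set family of VC dimension $d\ge1$ has at most $(m+1)^d$ members by the Sauer–Shelah lemma. Every known family of this kind therefore admits the factor $O(d\log m/\log\log m)$ for arbitrary sizes. This covers jobs that specify minimum requirements for $d$ known machine resources. To our knowledge, the best previous guarantee for such families was $O(\sqrt m)$.

**Proportionality for goods.** The dependence on $m$ can be removed here too.

**Theorem** (informal; see Section 4). *For goods of arbitrary values, the optimal factor is $\Theta(\log\min\{m,\Delta\})$. The lower bound holds for unit values and types of size two.*

For $\Delta\ge m$, chores are therefore asymptotically easier than goods when $\log\Delta=o(\log m\log\log m)$, and harder when $\log\Delta=\omega(\log m\log\log m)$.

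| Catalogue | Chores | Goods |
|---|---|---|
| None [BMS26] | $\Theta(\sqrt m)$ | $\Theta(\log m)$ |
| $\Delta=m^{\Theta(1)}$, arbitrary sizes | $\Theta(\log m/\log\log m)$ | $\Theta(\log m)$ |
| Degree $\Delta$, unbounded $m$, unit sizes | $\Theta(\log\Delta/\log\log\Delta)$ | $\Theta(\log\Delta)$ |
| Degree $\Delta$, unbounded $m$, arbitrary sizes | $\Omega(\log\Delta/\log\log\Delta)$, $O(\log\Delta)$ | $\Theta(\log\Delta)$ |

*Table 1: Deterministic online factors for Prop1.*

### 1.2 Overview of techniques

A chore algorithm is in trouble when every machine of some type is above its relaxed share. We give each type a potential that measures this danger. Adding up these potentials would make the guarantee depend on the size of the whole system. We instead combine them in Shearer's polynomial, which underlies the Lovász local lemma. The polynomial is affine in the potentials that one job can change, so an averaging argument finds a good recipient however the job was chosen.

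Arbitrary sizes require one polynomial for each size scale, and a single recipient must suit all of them. A job contributes more share, in relative terms, at smaller scales. Hence the fraction of recipients excluded by each scale decreases geometrically. With approximation factor $O(A)$, we can control $\Omega(A)$ scales per job. This gives $O(\log\Delta)$.

Saving the last factor $\log\log\Delta$ forces us to control fewer scales. The jobs left over are much larger than the current shares of most of their machines. We show that the types of such jobs expand, and that a sparse reserve of machines can inherit this expansion for all inputs simultaneously. These jobs are then matched online into the reserve.

### 1.3 Related Work

**Fair division and carpooling.** The closest work is [BMS26], from which we take the model, the bucketing of goods, and the idea of the chore lower bound. As reported there, Sun, Wang, and Li independently studied the same share offline. For chores with general additive costs, no online factor below $m$ is possible, even when all machines are always eligible [NT26].

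For unit sizes, the share is that of the carpool problem [FW83, AAN+98], where the goal is small additive error. Known graphs have been studied there and in load balancing under stochastic arrivals [GKKS20, BPSS26], and Lei [Lei26] obtains optimal carpool bounds against an oblivious adversary. Our combination of a known set system with adversarial requests follows online set cover [AAABN09].

**The local lemma and online matching.** Shearer's polynomial was introduced in [She85] and developed in [SS05]. Harvey, Srivastava, and Vondrák [HSV18, Section 4.1] use it as a pessimistic estimator to round variables one at a time. Our Lemma 1 adapts their argument to adversarially chosen steps and adds a bound on the fraction of bad outcomes. Other versions of the local lemma handle sequence games [Peg11] and dynamic problems in which decisions can be revised [HMR+26]. Matching online through successive expanding layers appears in [MRS11].

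## 2 Preliminaries

A *catalogue* $\mathcal F$ is a finite list of nonempty subsets of the $m$ machines, with repetitions allowed. Every machine lies in at most $\Delta$ of these *types*. Job $j$ has a size $p_j>0$ and a type $T_j\in\mathcal F$, and must be assigned on arrival to a machine in $T_j$. Put $k_j=|T_j|$. At any time, $L_i$ is the total size assigned to machine $i$, and its share is
$$\mathrm{PS}_i=\sum_{j:\,i\in T_j}\frac{p_j}{k_j},$$
summed over the jobs that have arrived.

In asymptotic statements, $\log x$ means $\max\{1,\log_2x\}$. For upper bounds, we may assume that $\Delta$ is an integer exceeding a sufficiently large absolute constant.

**Approximate proportionality.** Let $\alpha\ge1$. The *excess* of a bundle is its total size minus the size of its largest job, or zero if it is empty. A chore allocation is $\alpha$-Prop1 if every machine $i$ has excess at most $\alpha\,\mathrm{PS}_i$. A goods allocation is $\alpha$-Prop1 if $\mathrm{PS}_i\le\alpha(L_i+q_i)$ for every $i$. Here $q_i$ is the largest value of a good that $i$ was eligible for but did not receive, or zero if there is none.

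We use two simple facts about chores. Adding jobs to a bundle increases its excess by at most their total size. Rounding all sizes up to powers of two decreases no excess and at most doubles each share, so it costs a factor of at most two.

### 2.1 Safe vectors

Let $G$ be a finite graph on $V$ with maximum degree at most $D\ge1$. For $x\in\mathbb R_{\ge0}^V$ and $U\subseteq V$, define
$$Z_U(x)=\sum_{I\subseteq U\text{ independent}}\ \prod_{v\in I}(-x_v).$$
Call $x$ *safe* if $Z_U(x)>0$ for all $U\subseteq V$. Taking $U=\{v\}$ shows that every coordinate of a safe vector is less than $1$.

**Lemma 1.**

*(a) If $0\le x_v\le 1/(e(D+1))$ for all $v$, then $x$ is safe.*

*(b) Let $x$ be safe, let $K$ be a clique, and let $0\le y\le x$ agree with $x$ outside $K$. Let $\delta\ge0$ be a random vector that vanishes outside $K$ and satisfies $\mathbb E\delta\le\gamma(x-y)$, where $\gamma>0$. Then $y+\delta$ is unsafe with probability less than $\gamma$.*

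*Proof.* Write $N[v]$ for the closed neighborhood of $v$. For $v\in U$,
$$Z_U=Z_{U\setminus\{v\}}-x_vZ_{U\setminus N[v]}.\tag{1}$$

(a) We show by induction on $|U|$ that $Z_U\ge\frac D{D+1}Z_{U\setminus\{v\}}>0$. Applying the hypothesis at most $D$ times gives
$$Z_{U\setminus N[v]}\le(1+1/D)^DZ_{U\setminus\{v\}}\le eZ_{U\setminus\{v\}}.$$
Now (1) completes the step.

(b) Consider nonnegative vectors $z$ that agree with $x$ outside $K$. An independent set contains at most one vertex of $K$, so
$$Z_V(z)=Z_{V\setminus K}(x)-\lambda(z),\qquad \lambda(z)=\sum_{v\in K}z_vZ_{V\setminus N[v]}(x).$$
The linear form $\lambda$ has positive coefficients on $K$.

We claim that $z$ is safe if $Z_V(z)>0$. In that case $Z_V$ is positive on the whole segment from $x$ to $z$. If $z$ were unsafe, there would be a first point on this segment where some $Z_U$ vanishes. At that point all the polynomials are nonnegative, so repeated use of (1) gives $Z_V\le Z_U=0$, a contradiction.

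Thus $y+\delta$ can be unsafe only if $\lambda(\delta)\ge Z_V(y)=Z_V(x)+\lambda(x-y)$. By Markov's inequality, this has probability at most
$$\frac{\gamma\,\lambda(x-y)}{Z_V(x)+\lambda(x-y)}<\gamma.\qquad\square$$

## 3 Online Proportionality for Chores

We may restrict attention to types of size polynomial in $\Delta$. The proof of this reduction is in Appendix A.1.

**Lemma 2.** *Suppose that $\alpha$-Prop1 can be maintained for every catalogue of degree at most $\Delta$ on $m$ machines whose types have size at most $\Delta^5$. Then $(8\alpha+1)$-Prop1 can be maintained without the bound on type sizes. The same implication holds for unit-size jobs.*

For the upper bounds in this section, we therefore assume $k_j\le\Delta^5$ for all possible types, and $p_j=2^{c_j}$ with $c_j\in\mathbb Z$.

### 3.1 Controlling a Window of Scales

Let $C=10^8$. Fix an integer $w\ge1$ and a number $A$ such that
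$$A\ge Cw\qquad\text{and}\qquad A\ln A\ge C\ln\Delta.\tag{2}$$
The second condition holds whenever $A\ge2C\ln\Delta/\ln\ln\Delta$, since then $\ln A\ge\frac12\ln\ln\Delta$.

Job $j$ *touches* the scales $t=c_j-s$ for $s=0,\dots,w-1$. At such a scale, its *credit* is
$$a_{j,t}=\frac{A\,2^{s/2}}{k_j}.$$
Each machine $i$ has a *debt* $d_t(i)$ at each scale $t$, initially zero. At every touched scale, a job first decreases the debts of all its eligible machines by its credit. It then increases the debt of its recipient by one.

**Lemma 3.** *Suppose that each job arrives with a set $W_j\subseteq T_j$ of at least $k_j/2$ machines. Under (2), a deterministic online algorithm can assign every job $j$ within $W_j$ and keep all debts at most $1$.*

*Proof.* A machine becomes *marked* at scale $t$, permanently, when its debt there first becomes positive. Put $\beta=100/A\le1$ and
$$\phi_t(i)=\begin{cases}1&\text{if $i$ is marked at scale $t$,}\\ \beta e^{d_t(i)}&\text{otherwise.}\end{cases}$$

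Let $G$ be the graph on $\mathcal F$ in which two types are adjacent if some type meets both. Each type meets at most $\Delta^6$ types, so we can take $D=\Delta^{12}$. Put $\Lambda=\ln(e(D+1))\le13\ln\Delta$.

For a type $S$, let $\theta_S=\sqrt A$ if $|S|\le A^2$, and $\theta_S=1$ otherwise. Define
$$x_t(S)=e^{-\Lambda}\prod_{i\in S}\frac{1+\theta_S\phi_t(i)}{1+\theta_S\beta}.$$
Initially, every vector $x_t$ is safe by Lemma 1(a). The algorithm gives job $j$ to the first machine in $W_j$ that keeps all debts at most $1$ and all vectors $x_t$ safe. We show that such a machine exists. Write $T=T_j$ and $k=k_j$.

*Step 1: many recipients preserve the debt bound.* Call a touched scale *critical* if the job's credit there is less than $1$. At other scales, no debt has a net increase. If $k\le A$, there are no critical scales. Otherwise, their number $r$ satisfies
$$r\le w,\qquad r\le1+2\log_2(k/A)\le4\sqrt{k/A}.$$
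Since $x_t(T)<1$, the number of machines of $T$ marked at any one scale is at most
$$\mu=\frac{\Lambda+\theta_T\beta k}{\ln(1+\theta_T)}.$$

If $A<k\le A^2$, we use $r/k\le4/A$, $r\le4\ln A$, and $\ln(1+\theta_T)\ge\frac12\ln A$ to obtain
$$\frac{r\mu}k\le\frac{8\Lambda}{A\ln A}+\frac{800}{\sqrt A}.$$
If $k>A^2$, we use $r/k\le4A^{-3/2}\le4/(A\ln A)$ and $r\le w$ to obtain
$$\frac{r\mu}k\le\frac{8\Lambda}{A\ln A}+\frac{200w}A.$$
Both bounds are below $1/4$ by (2).

Let $Y$ consist of the machines of $W_j$ that are unmarked at every critical scale. Then $|Y|\ge k/4$. An unmarked machine has debt at most zero, so any recipient in $Y$ keeps all debts at most $1$.

*Step 2: one of these recipients preserves safety.* Choose the recipient uniformly from $Y$. Fix a touched scale $t=c_j-s$ and let $a=a_{j,t}$. For $i\in T$, denote by $\phi_i$ its potential before the job, by $\phi_i'$ its potential after the credit, and by $\phi_i''$ its potential if it also receives the job. We claim that
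$$0\le\phi_i''-\phi_i'\le\frac e{\beta a}(\phi_i-\phi_i').\tag{3}$$
If $i$ was already marked, both differences vanish. Otherwise, $\phi_i-\phi_i'=(e^a-1)\phi_i'\ge a\phi_i'$. If $i$ stays unmarked, then $\phi_i''=e\phi_i'$. If it becomes marked, its debt after the credit exceeds $-1$, so $\phi_i''=1<(e/\beta)\phi_i'$. In both cases $\phi_i'\le\phi_i''\le(e/\beta)\phi_i'$, which proves (3).

Let $x$, $y$, and $y+\delta$ be the vector $x_t$ before the job, after the credit, and after the assignment. They differ only on the types meeting $T$, which form a clique of $G$. For such a type $S$ and $i\in S\cap T$, put
$$u_i=\frac{\theta_S(\phi_i-\phi_i')}{1+\theta_S\phi_i'}\ge0.$$
Then $x(S)=y(S)\prod_{i\in S\cap T}(1+u_i)$, so $x(S)-y(S)\ge y(S)\sum_i u_i$.

If the recipient is outside $S$, then $\delta(S)=0$. If it is $i\in S$, then (3) gives $0\le\delta(S)\le\frac e{\beta a}y(S)u_i$. Each recipient has probability at most $4/k$, and hence
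$$\mathbb E\delta\le\frac{4e}{\beta ak}(x-y)=\frac{e}{25}\,2^{-s/2}(x-y).$$
By Lemma 1(b), the probability that any touched scale becomes unsafe is less than $\frac e{25}\sum_{s\ge0}2^{-s/2}<1$. The other scales do not change. Some recipient in $Y$ therefore preserves safety at all scales. $\square$

### 3.2 Unit Processing Times

**Theorem 4.** *For unit-size chores and a known catalogue of degree at most $\Delta$, a deterministic online algorithm maintains $O(\log\Delta/\log\log\Delta)$-Prop1.*

*Proof.* After the reduction of Lemma 2, apply Lemma 3 with $w=1$, $A=2C\ln\Delta/\ln\ln\Delta$, and $W_j=T_j$. The debt at scale $0$ is $L_i-A\,\mathrm{PS}_i$, so $L_i-1\le A\,\mathrm{PS}_i$. $\square$

For the lower bound, we fit a version of the adversary of [BMS26] into a small catalogue.

**Theorem 5.** *For all $m,\Delta\ge2$, some catalogue of degree at most $\Delta$ on $m$ machines forces every deterministic online algorithm to have factor $\Omega(\min\{\sqrt m,\log\Delta/\log\log\Delta\})$, even for unit-size chores.*

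*Proof.* Let $k$ be the largest integer with $k^2\le m$ and $k^{2k}\le\Delta$. The catalogue consists of all $k$-subsets of $k^2$ fixed machines, so its degree is at most $k^{2k}$.

Release one job for each of $k$ disjoint types. Their recipients form another type, for which we release one more job. Its recipient has excess $1$ and share $2/k$. Thus $\alpha\ge k/2$. $\square$

### 3.3 General Processing Times

**Theorem 6.** *For chores of arbitrary sizes and a known catalogue of degree at most $\Delta$ on $m$ machines, deterministic online algorithms maintain $\alpha$-Prop1 with*

*(a) $\alpha=O(\log\Delta)$;*

*(b) $\alpha=O(\log\Delta/\log\log\Delta+\log\log m)$.*

Together with the $O(\sqrt m)$-Prop1 algorithm of [BMS26], which needs no catalogue, part (b) matches Theorem 5 whenever $m\le2^{\Delta^{1/\log\log\Delta}}$.

Call a machine $i\in T_j$ *poor* for job $j$ if $\mathrm{PS}_i<2^{-w}p_j$, where the share counts all jobs up to and including $j$. Call $j$ an *outlier* if more than half of its machines are poor.

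**Lemma 7.** *Under (2), the jobs that are not outliers can be assigned online so that every machine $i$ has excess at most $5A\,\mathrm{PS}_i$ from them.*

*Proof.* Pass these jobs to Lemma 3, with $W_j$ the set of machines that are not poor. Suppose that machine $i$ receives total size $L$, and that its largest job has size $P=2^c$. Let $n_t$ count its jobs touching scale $t$, and let $X_t$ be its total credit there. Then $n_t\le1+X_t$ for all $t$, and $n_t=0$ for $t>c$. Moreover,
$$\sum_t2^{t-1}n_t=(1-2^{-w})L,\qquad \sum_t2^{t-1}X_t\le\frac A2\,\mathrm{PS}_i\sum_{s\ge0}2^{-s/2}\le2A\,\mathrm{PS}_i.$$
Since $\sum_{t\le c}2^{t-1}=P$, it follows that
$$(1-2^{-w})(L-P)\le2^{-w}P+2A\,\mathrm{PS}_i.$$
The machine was not poor for its largest job, so $2^{-w}P\le\mathrm{PS}_i$. Hence $L-P\le(4A+2)\mathrm{PS}_i\le5A\,\mathrm{PS}_i$. $\square$

*Proof of Theorem 6(a).* Take $w=\lceil5\log_2\Delta\rceil$ and $A=Cw$. Every machine eligible for $j$ has share at least $p_j/k_j\ge2^{-w}p_j$. There are thus no outliers, and Lemma 7 applies to all jobs. $\square$

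For part (b), we use the parameters
$$\ell=\lceil\log_2(m\Delta)\rceil+1,\qquad w=\lceil6\log_2\ell\rceil,\qquad R=2^w\ge\ell^6,$$
$$\rho=\frac1{16\ell^4},\qquad A=C\max\Big\{w,\frac{2\ln\Delta}{\ln\ln\Delta}\Big\}.$$
They satisfy (2), and $A=O(\log\Delta/\log\log\Delta+\log\log m)$.

A *cluster* is a nonempty set $U$ of machines that is a union of at most $8|U|/R$ types. Clusters have short descriptions, so a sparse set of machines can sample all of them well. The next lemma is proved in Appendix A.2.

**Lemma 8.** *There are disjoint sets of machines $Q_{h,b}$, for $h,b\in\{1,\dots,\ell\}$, with union $Q$, such that*

*(i) $|S\cap Q|\le|S|/2$ for every type $S$ with $|S|>A$;*

*(ii) $|U\cap Q_{h,b}|\ge\rho|U|/2$ for every cluster $U$ and all $h,b$.*

**Window/Reserve algorithm.** Fix these sets in advance. Assign jobs with $k_j\le A$ arbitrarily and ignore them afterwards. The remaining jobs form a *trimmed instance*, in which $T_j$ is replaced by $T_j\setminus Q$. Poor machines and outliers are defined in this instance, but $T_j$ and $k_j$ keep their untrimmed meanings.

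1. **Window.** If $j$ is not an outlier, assign it by Lemma 7 in the trimmed instance.
2. **Reserve.** Otherwise, let $h\equiv c_j\pmod\ell$. For $b=1,\dots,\ell$ in order, look for a machine in $T_j\cap Q_{h,b}$ that has no outlier of size $p_j$. Assign $j$ to the first one found.

**Lemma 9.** *The Reserve step always finds a machine.*

*Proof.* Fix a size $2^c$, with $h\equiv c\pmod\ell$. Let $J_0$ be the outliers of this size up to and including the current job. Each $j\in J_0$ has a set $B_j$ of poor machines, and $|B_j|>k_j/4$ by Lemma 8(i). For every machine $i$,
$$\sum_{j\in J_0:\ i\in B_j}\frac1{k_j}<\frac1R.\tag{4}$$
Indeed, at the last job in this sum, the trimmed share of $i$ is at least $2^c$ times the sum, and is less than $2^c/R$. In particular, $k_j>R$ for every $j\in J_0$. Summing (4) over all machines gives $|J_0|\le4m/R\le m$.

We claim that for every nonempty $J\subseteq J_0$ and every $b$, at least $|J|$ machines of $Q_{h,b}$ are eligible for some job of $J$. Start with $U=\emptyset$. While some $j\in J$ has $|T_j\setminus U|\ge k_j/8$, add $T_j$ to $U$. Each step adds more than $R/8$ machines, so the final $U$ is a cluster. It satisfies $|B_j\cap U|\ge k_j/8$ for all $j\in J$. Summing (4) over $U$ gives $|J|/8\le|U|/R$. By Lemma 8(ii),
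$$|U\cap Q_{h,b}|\ge\frac{\rho R}{16}|J|\ge|J|,$$
which proves the claim.

Let $J_b\subseteq J_0$ contain the jobs that found no machine in $Q_{h,1},\dots,Q_{h,b}$. Every machine of $Q_{h,b}$ that is eligible for a job of $J_b$ holds a job of $J_{b-1}\setminus J_b$. The claim therefore gives $|J_b|\le|J_{b-1}|-|J_b|$. Consequently $|J_\ell|\le2^{-\ell}m<1$. $\square$

*Proof of Theorem 6(b).* By Lemma 9, the algorithm assigns every job. Trimming at most doubles each share, so the Window step gives a machine $i\notin Q$ excess at most $10A\,\mathrm{PS}_i$.

On a machine $i\in Q$, the sizes of any two outliers differ by a factor of at least $2^\ell\ge2m$. If the largest has size $P$, the others total at most $P/(2^\ell-1)\le P/m\le\mathrm{PS}_i$.

Finally, a job with $k_j\le A$ satisfies $p_j\le Ap_j/k_j$. These jobs add at most $A\,\mathrm{PS}_i$ to any load. The allocation is thus $11A$-Prop1. Rounding the sizes and applying Lemma 2 cost only constant factors. $\square$

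## 4 Online Proportionality for Goods

**Theorem 10.** *For goods of arbitrary values and a known catalogue of degree at most $\Delta$, a deterministic online algorithm maintains $O(\log\Delta)$-Prop1.*

Combined with the $O(\log m)$-Prop1 algorithm of [BMS26], this gives the factor $O(\log\min\{m,\Delta\})$. We begin with a stronger guarantee for unit values.

**Lemma 11.** *For unit-value goods, one can maintain $\mathrm{PS}_i\le4L_i+B$ for all $i$, where $B=4\ln(e(2\Delta^2+1))+2$.*

*Proof.* Partition every type $T$ with $|T|\ge2\Delta$ into $g=\lfloor|T|/\Delta\rfloor$ *pieces* of sizes between $\Delta$ and $2\Delta$. A smaller type is a single piece. Forward the goods of each type to its pieces cyclically, and let $\mathrm{PS}'_i$ be the share of $i$ when each good is eligible only for its piece.

After $n$ goods of a partitioned type $T$, each of its pieces $P$ has received at least $n/g-1$ goods. These contribute at least
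$$\frac{n/g-1}{|P|}\ge\frac n{2|T|}-\frac1\Delta$$
to $\mathrm{PS}'_i$ for each $i\in P$. Summing over the at most $\Delta$ types of $i$ gives $\mathrm{PS}'_i\ge\mathrm{PS}_i/2-1$.

Join two machines if they share a piece. This graph has maximum degree at most $D=2\Delta^2$. We keep the vector
$$x_i=\frac{\exp(\mathrm{PS}'_i/2-L_i)}{e(D+1)}$$
safe. It is initially safe by Lemma 1(a). Suppose a good is forwarded to a piece $P$ of size $k$. For a uniformly random recipient, the new vector $x'$ satisfies
$$\mathbb Ex_i'=x_i\,e^{1/(2k)}\Big(1-\frac{1-1/e}k\Big)\le x_i\qquad(i\in P).$$
Apply Lemma 1(b) with $K=P$ and $\gamma=1$, taking $y=0$ and $\delta=x'$ on $P$. Some recipient preserves safety, and we choose the first such machine.

Now $x_i<1$ gives $\mathrm{PS}_i'\le2L_i+2\ln(e(D+1))$, and the lemma follows. $\square$

**Bucketing algorithm.** Following [BMS26], let class $c$ contain the goods with values in $(2^{c-1},2^c]$. Run Lemma 11 separately on each class, treating its goods as unit-value goods.

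*Proof of Theorem 10.* Fix a machine $i$. If $q_i=0$, then $L_i\ge\mathrm{PS}_i$. Otherwise, let $c^*$ be the class of $q_i$, so that $2^{c^*}<2q_i$.

In each class above $c^*$, machine $i$ receives every good it is eligible for, and hence at least its share. If it receives $n_c$ goods in a class $c\le c^*$, its value from that class is at least $2^{c-1}n_c$ and its share is at most $2^c(4n_c+B)$. Summing over all classes gives
$$\mathrm{PS}_i\le8L_i+2^{c^*+1}B\le4B(L_i+q_i).\qquad\square$$

The lower bound is a tournament argument, in the spirit of the halving adversary for online load balancing [ANR95].

**Theorem 12.** *For all $m,\Delta\ge2$, some catalogue of degree at most $\Delta$ on $m$ machines forces every deterministic online algorithm for goods to have factor at least $\frac12\lfloor\log_2\min\{m,\Delta\}\rfloor$. This holds for unit values and types of size two.*

*Proof.* Let $d=\lfloor\log_2\min\{m,\Delta\}\rfloor$, and list all pairs among $2^d$ machines. In each of $d$ rounds, pair up those of these machines that have received nothing, and release one good per pair. One machine ends with no good and share $d/2$. Thus $\alpha\ge d/2$. $\square$

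## 5 Conclusion

With a known catalogue, the price of eligibility is at most logarithmic in the number of types per machine, however large the system is. A price polynomial in $m$ for chores requires catalogues with $2^{m^{\Omega(1)}}$ types. For polynomial degree, the worst-case price is smaller for chores than for goods.

Two questions remain. For chores of arbitrary sizes with $m>2^{\Delta^{1/\log\log\Delta}}$, we have not closed the gap between $\log\Delta/\log\log\Delta$ and $\log\Delta$. The obstacle is the halving argument in Lemma 9, which counts outliers across the whole system. In addition, our algorithms test safety by evaluating Shearer's polynomial, which may take exponential time. It would be useful to obtain the same guarantees in polynomial time.

## Appendix A: Omitted Proofs from Section 3

### A.1 Reducing the type sizes

We use Haxell's theorem [Hax01]: given disjoint sets of at least $2\Delta$ vertices each in a graph of maximum degree at most $\Delta$, one can choose one vertex from each set so that the chosen vertices are independent.

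*Proof of Lemma 2.* Call a type $T$ *huge* if $|T|>\Delta^5$. For such a type, put $g_T=\lceil|T|/\Delta^4\rceil$, so that $\Delta^4/2\le|T|/g_T\le\Delta^4$.

*Private machines.* The union of any family of types has size at least the sum of their sizes divided by $\Delta$. Since $2g_T\Delta^2\le|T|/\Delta$, Hall's theorem gives pairwise disjoint subsets of the huge types, of size $2g_T\Delta^2$ inside each $T$. Split the subset of $T$ into $g_T\Delta$ blocks of size $2\Delta$.

Inside every type $S$, huge or not, choose $\lfloor|S|/2\rfloor$ disjoint pairs. Together, these pairs form a graph of maximum degree at most $\Delta$. Haxell's theorem gives an independent set $H$ with one machine from each block. The $g_T\Delta$ machines chosen from the blocks of $T$ are its *private* machines. Every type with $|S|\ge2$ satisfies $|S\setminus H|\ge\lfloor|S|/2\rfloor\ge|S|/3$.

*The new instance.* Assign jobs of singleton types directly. They add at most $\mathrm{PS}_i$ to any load. Replace every other non-huge type $S$ by $S\setminus H$, which at most triples its contribution to each share.

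For a huge type $T$, write $k=|T|$ and $g=g_T$. Split $T\setminus H$ as evenly as possible into $g$ pieces. Their sizes lie between $k/(4g)$ and $\Delta^4$. These pieces and the shortened non-huge types form a catalogue of degree at most $\Delta$ with type sizes at most $\Delta^5$. We run the assumed algorithm on it.

When a job $j$ of the huge type $T$ arrives, let $\sigma$ be the total size of the jobs of this type so far, including $j$.

- If $p_j\le\sigma/g$, forward it to a piece of $T$ that has received the least total size.
- Otherwise, call it *big* and give it to a private machine of $T$ with the least load from big jobs.

Each piece has received total size at most $2\sigma/g$. It therefore contributes at most $8\sigma/k$ to the share of each of its machines, whereas $T$ contributes $\sigma/k$ in the original instance. Thus the assumed algorithm gives every machine $i\notin H$ excess at most $8\alpha\,\mathrm{PS}_i$.

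*Big jobs.* The running total of $T$ just before a big job is at most $1-1/g\le e^{-1/g}$ times the total just after it. When a big job arrives, set aside the last $g(\Delta-1)$ earlier big jobs of $T$, or all of them if there are fewer. The other earlier big jobs have total size at most
$$e^{-(\Delta-1)}\sigma\le\Delta^{-4}\sigma\le g\sigma/k.$$
At least $g$ private machines hold none of the jobs set aside. One of them therefore has load at most $\sigma/k$ from big jobs. The chosen machine $i$ is no more loaded, and $\sigma/k\le\mathrm{PS}_i$. Applying this to its last big job shows that its excess from big jobs is at most $\mathrm{PS}_i$.

Adding the jobs of singleton types gives the factor $8\alpha+1$. No job size was changed, so the reduction also applies to unit sizes. $\square$

### A.2 Constructing the reserve

We use the general local lemma [AS16, Lemma 5.1.1] in the following form. Consider finitely many events determined by independent variables, and write $E'\sim E$ if two distinct events share a variable. If numbers $z_E\in[0,1)$ satisfy $\Pr[E]\le z_E\prod_{E'\sim E}(1-z_{E'})$ for every $E$, then with positive probability none of the events occurs.

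*Proof of Lemma 8.* Independently, place each machine in at most one of the $\ell^2$ sets, choosing each with probability $\rho$. Put $\varepsilon=\rho/16$, and let $n_E$ be the number of machines that determine a bad event $E$. It suffices to choose numbers $z_E$ with
$$\Pr[E]\le z_Ee^{-\varepsilon n_E}\qquad\text{and}\qquad\sum_{E\text{ involving }i}z_E\le\varepsilon/2\quad\text{for every machine }i.$$
Indeed, $1-z\ge e^{-2z}$ for $z\le1/2$, so the product in the local lemma is then at least $e^{-\varepsilon n_E}$. Recall that $\ell\ge\log_2\Delta$ is sufficiently large.

A machine joins $Q$ with probability $1/(16\ell^2)$. A type of size $k>A$ therefore violates (i) with probability at most $2^k(16\ell^2)^{-k/2}=(2\ell)^{-k}$. Take $z_E=\ell^{-k}$. Our choice of $A$ gives $\ell^{A/2}\ge\Delta$, so these events contribute at most $\Delta\ell^{-A}\le\ell^{-A/2}\le\varepsilon/4$ per machine.

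For fixed $h,b$, a cluster of size $u$ violates (ii) with probability at most $e^{-\rho u/8}$ by the Chernoff bound. Take $z_E=e^{-\rho u/16}$. Since $|\mathcal F|\le m\Delta$, the number of clusters of size $u$ is at most
$$(|\mathcal F|+1)^{8u/R}\le e^{8u/\ell^5}\le e^{\rho u/32}.$$
Every cluster has size at least $R/8$. The total over all these events is therefore at most
$$\ell^2\sum_{u\ge R/8}e^{-\rho u/32}\le1024\,\ell^6e^{-\ell^2/4096}\le\varepsilon/4.$$
The local lemma gives an outcome satisfying (i) and (ii). $\square$
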